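\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\sIn}{s^{\mathrm{in}}}
\newcommand{\sOut}{s^{\mathrm{out}}}

\title{Exact Backpropagation in Predictive Coding Networks\\
Follows from the First Inference Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive coding networks (PCNs) learn by reducing local prediction errors.
Salvatori, Song, Lukasiewicz, Bogacz, and Xu showed that one way of training them,
\emph{zero-divergence inference learning} (\emph{Z-IL}), gives exactly the weight
updates of \emph{backpropagation} (\emph{BP}) on convolutional and many-to-one
recurrent networks. Existing proofs follow the error through all layers and all
inference steps, and match it with the error terms of BP. In this work, we give a
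proof that examines only the first step. After that step, the network without its
output layer is a freshly initialized PCN with a new label. The theorem is
therefore its own induction hypothesis, and one use of the chain rule finishes the
proof. The argument needs no lemmas and no error terms of BP. It holds for
arbitrary layer maps with shared parameters, and so covers both architectures at
once.
\end{abstract}

\section{Introduction}

\emph{Predictive coding networks} (\emph{PCNs}) describe the cortex as a hierarchy
in which each layer predicts the activity of the next~\cite{rao}. They are trained
by \emph{inference learning} (\emph{IL}), which adjusts first the activities and
then the weights to reduce the prediction errors. Under suitable conditions, IL
approximates \emph{backpropagation} (\emph{BP})~\cite{whittington,millidge20}.
Song et al.~\cite{song} found a schedule, called \emph{Z-IL}, under which the
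agreement is exact on fully connected networks. Salvatori et al.~\cite{salvatori21}
extended this to convolutional neural networks (CNNs) and many-to-one recurrent
neural networks (RNNs).

Their proof, however, has many parts. One lemma shows that a layer stays at rest
until the error reaches it. A second computes the error on arrival. An induction
identifies this error with the error term of BP, and further claims pass from
errors to weights and kernels. Recurrent networks need another lemma and another
induction.

In the present work, we replace all of this by one observation: \emph{after its
first step, Z-IL is Z-IL on a network with one layer less}. The first step moves
only the layer next to the output, and the new value of that layer serves as the
label of the shorter network.

Our contributions are the following.
\begin{itemize}
\item We prove, in a few lines and from the chain rule alone, that Z-IL computes
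the gradient of the loss on any layered network, with any sharing of parameters
(Theorem~\ref{thm:main}).
\item We obtain both equivalence theorems of~\cite{salvatori21} as special cases
(Theorems~\ref{thm:cnn} and~\ref{thm:rnn}), together with their extensions to
multiple kernels and bias values.
\item We make the timing of the recurrent updates explicit. The theorem holds both
for the backward iteration used in~\cite{salvatori21} and for fully parallel
inference.
\end{itemize}

\section{Preliminaries}

We first recall artificial neural networks (ANNs) and PCNs. As
in~\cite{salvatori21}, the output is layer $0$ and the input is layer
$L=l_{\max}\ge1$. The layers $0<l<L$ are \emph{hidden}. Activities are column
vectors, and $\alpha>0$ is the learning rate.

\subsection{ANNs trained with BP}

Collect all parameters in one vector $w$. A network of depth $L$ is given by
differentiable maps $g^0,\dots,g^{L-1}$, and a parameter may occur in several of
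them. (Activations such as ReLU are covered in Appendix~\ref{app:relu}.)

\smallskip\noindent\textbf{Prediction:} On the input $\sIn$, the forward pass is
\begin{equation}\label{eq:forward}
y^L(w)=\sIn,\qquad y^l(w)=g^l\big(y^{l+1}(w),\,w\big)\quad(0\le l<L).
\end{equation}

\noindent\textbf{Learning:} For a label $\sOut$, BP takes a gradient step on
$E(w)=\frac12\|\sOut-y^0(w)\|^2$. Writing $Dy^l$ for the Jacobian of $y^l$ at $w$,
this step is
\begin{equation}\label{eq:bp}
\Delta w=-\alpha\nabla E(w)=\alpha\,(Dy^0)^\top\big(\sOut-y^0(w)\big).
\end{equation}

\subsection{PCNs trained with IL}

A state of the corresponding PCN consists of value nodes $x^0,\dots,x^L$ and
parameters $\theta$, where always $x^L=\sIn$. Its errors and its energy are
\[
\varepsilon^l=x^l-g^l(x^{l+1},\theta),\qquad
F=\tfrac12\textstyle\sum_{l=0}^{L-1}\|\varepsilon^l\|^2 .
\]
Let $A^l$ and $B^l$ be the Jacobians of $g^l$ in its first and second argument, at
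the current point $(x^{l+1},\theta)$.

\smallskip\noindent\textbf{Inference:} With integration step $\gamma$, a hidden
layer moves by
\begin{equation}\label{eq:inference}
\Delta x^l=-\gamma\,\nabla_{x^l}F
=\gamma\big(-\varepsilon^l+(A^{l-1})^\top\varepsilon^{l-1}\big).
\end{equation}

\noindent\textbf{Learning:} The gradient step $-\alpha\nabla_\theta F$ is a sum of
local terms $\alpha(B^l)^\top\varepsilon^l$, one for each layer. IL reads all of
them once inference has ended.

\section{PCNs Trained with Z-IL}\label{sec:main}

Z-IL~\cite{song} sets $\gamma=1$, starts with zero hidden errors, and reads the
term of layer $l$ at time $t=l$. We mark time by a subscript. A \emph{run} with
label $\sOut$ and initial parameters $w$ is a sequence of states at the times
$t=0,\dots,L-1$ with the following properties.
\begin{itemize}
\item[(Z1)] $x^0_0=\sOut$, and $x^l_0=y^l(w)$ for $l>0$.
\item[(Z2)] From time $t$ to time $t+1$, layer $t+1$ moves by
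Eq.~\eqref{eq:inference} with $\gamma=1$. Every other hidden layer either does the
same or stays. All moves are computed from the state at time $t$.
\item[(Z3)] $\theta_t$ agrees with $w$ on all parameters that occur in
$g^t,\dots,g^{L-1}$.
\end{itemize}
The \emph{update} of the run is
\begin{equation}\label{eq:zil}
\Delta\theta=\alpha\textstyle\sum_{t=0}^{L-1}(B^t_t)^\top\varepsilon^t_t .
\end{equation}
By Eq.~\eqref{eq:forward}, the second part of (Z1) is equivalent to the usual
condition that all hidden errors vanish at time $0$. Condition (Z3) says that a
parameter is not changed before all its terms have been read. In practice, the
output also stays clamped to $\sOut$. We do not assume this: $x^0_t$ is arbitrary
for $t>0$. This is what allows a hidden layer to take over as the output.

\begin{theorem}\label{thm:main}
Every run of Z-IL satisfies $\Delta\theta=\Delta w$.
\end{theorem}

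\begin{proof}
We use induction on $L$. Put $e=\sOut-y^0(w)$, and let $A$ and $B$ be the two
Jacobians of $g^0$ at $(y^1(w),w)$. At time $0$, the output error is $e$ and all
other errors vanish. The first term of Eq.~\eqref{eq:zil} is thus
$\alpha B^\top e$. If $L=1$, then $Dy^0=B$, and we are done.

Let $L>1$. By Eq.~\eqref{eq:inference}, the first step leaves the layers $l\ge2$
at $y^l(w)$, and takes layer $1$ to
\[
s'=y^1(w)+A^\top e .
\]
Delete layer $0$ and time $0$, and lower all layer and time indices by one. What
remains is a run with label $s'$ on the network $g^1,\dots,g^{L-1}$, whose output
is $y^1$. Indeed, we have just checked (Z1); (Z2) is inherited because
Eq.~\eqref{eq:inference} involves neither $x^0$ nor $g^0$ when $l\ge2$; and (Z3)
is inherited as it stands. By induction, the remaining terms of
Eq.~\eqref{eq:zil} add up to $\alpha(Dy^1)^\top(s'-y^1(w))$. Hence, by the chain
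rule,
\[
\Delta\theta=\alpha B^\top e+\alpha(Dy^1)^\top A^\top e
=\alpha\,(B+A\,Dy^1)^\top e=\alpha\,(Dy^0)^\top e=\Delta w.\qedhere
\]
\end{proof}

This is the whole argument. In the next two sections, we only substitute the two
architectures.

\section{Convolutional Neural Networks (CNNs)}

\subsection{CNNs Trained with BP}

Every layer of a CNN has the form $y^l=w^{l+1}f(y^{l+1})$, where $w^{l+1}$ is a
matrix and the activation $f$ acts entrywise. In a convolutional layer, each
kernel entry $\rho^{l+1}_a$ fills a set $\mathcal C^{l+1}_a$ of positions of this
matrix, and the other positions are zero. The index $a$ ranges over the entries of
all kernels of the layer, so any number of kernels and channels is allowed. The
updates of BP are
\[
\Delta w^{l+1}_{i,j}=-\alpha\,\partial E/\partial w^{l+1}_{i,j},\qquad
\Delta\rho^{l+1}_a=\textstyle\sum_{(i,j)\in\mathcal C^{l+1}_a}\Delta w^{l+1}_{i,j}.
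\]

\subsection{Predictive Coding CNNs Trained with Z-IL}

The PCN has matrices $\theta^{l+1}$ and kernel entries $\lambda^{l+1}_a$. All
hidden layers move at every step. From the state at time $l$, Z-IL also computes
\begin{equation}\label{eq:cnn}
\Delta\theta^{l+1}_{i,j}=\alpha\,\varepsilon^l_{i,l}\,f(x^{l+1}_{j,l}),\qquad
\Delta\lambda^{l+1}_a=\textstyle\sum_{(i,j)\in\mathcal C^{l+1}_a}\Delta\theta^{l+1}_{i,j}.
\end{equation}
In the same step, it applies the first update if the layer is fully connected, and
the second if it is convolutional.

\begin{theorem}[{\cite[Theorem~1]{salvatori21}}]\label{thm:cnn}
Give a convolutional PCN and its CNN the same parameters and the same training
pair. Train the first with Z-IL, with $\gamma=1$ and zero initial hidden errors,
and the second with BP. Then $\Delta\theta^{l+1}_{i,j}=\Delta w^{l+1}_{i,j}$ and
$\Delta\lambda^{l+1}_a=\Delta\rho^{l+1}_a$ for all $i,j,a,l$.
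\end{theorem}

\begin{proof}
Take all matrix entries as parameters, and $g^l(x,\theta)=\theta^{l+1}f(x)$. The
matrix $\theta^{l+1}$ occurs only in $g^l$ and is unchanged up to time $l$. So the
states form a run, and the coordinates of Eq.~\eqref{eq:zil} are the numbers
$\Delta\theta^{l+1}_{i,j}$ of Eq.~\eqref{eq:cnn}. Theorem~\ref{thm:main} gives the
first equality. Summing it over $\mathcal C^{l+1}_a$ gives the second.
\end{proof}

\section{Recurrent Neural Networks (RNNs)}\label{sec:rnn}

\subsection{RNNs Trained with BP}

We write sequence positions in brackets, to distinguish them from layers. On the
inputs $s_1,\dots,s_N$, a many-to-one RNN computes
\[
y^{[0]}=0,\qquad y^{[k]}=w^hf(y^{[k-1]})+w^xs_k,\qquad
y^{\mathrm{out}}=w^yf(y^{[N]}).
\]
BP takes a gradient step on $E=\frac12\|\sOut-y^{\mathrm{out}}\|^2$ in the three
matrices $w^x$, $w^h$, and $w^y$.

\subsection{Predictive Coding RNNs Trained with Z-IL}

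The PCN has value nodes $x^{[k]}$, with $x^{[0]}=0$, and errors
\[
\varepsilon^{[k]}=x^{[k]}-\theta^hf(x^{[k-1]})-\theta^xs_k,\qquad
\varepsilon^{\mathrm{out}}=\sOut-\theta^yf(x^{[N]}).
\]
Inference is again gradient descent on $F$, and the weight updates are
\begin{equation}\label{eq:rnn}
\Delta\theta^y=\alpha\,\varepsilon^{\mathrm{out}}f(x^{[N]})^\top,\quad
\Delta\theta^h=\alpha\sum_{k=1}^N\varepsilon^{[k]}f(x^{[k-1]})^\top,\quad
\Delta\theta^x=\alpha\sum_{k=1}^N\varepsilon^{[k]}s_k^\top .
\end{equation}
Z-IL has two stages. The first updates $\theta^y$ and performs one inference step,
both computed from the initial state. The second iterates over $k=N,\dots,1$: it
reads the $k$-th summands in Eq.~\eqref{eq:rnn} and then, if $k>1$, performs an
inference step on $x^{[k-1]}$. The completed sums are added to $\theta^h$
and~$\theta^x$.

In~\cite{salvatori21}, these stages are called $t=0$ and $t=1$, and the iteration
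within $t=1$ appears in Lemma~A.5. The moment at which each summand is read is
left implicit there. It matters, since the statement becomes false if all summands
are read from a single state (Appendix~\ref{app:timing}). We also allow the
\emph{parallel} schedule, in which every inference step moves all of
$x^{[1]},\dots,x^{[N]}$.

\begin{theorem}[{\cite[Theorem~2]{salvatori21}}]\label{thm:rnn}
Give a recurrent PCN and its RNN the same parameters, input sequence, and label.
Train the first with Z-IL, under either schedule, with $\gamma=1$ and zero initial
hidden errors, and the second with BP. Then $\Delta\theta^x=\Delta w^x$,
$\Delta\theta^h=\Delta w^h$, and $\Delta\theta^y=\Delta w^y$.
\end{theorem}

\begin{proof}
Let $L=N+1$, and let position $k$ be layer $N+1-k$, so that the input layer is
$x^{[0]}=0$. Put $g^0(x,\theta)=\theta^yf(x)$ and
$g^{N+1-k}(x,\theta)=\theta^hf(x)+\theta^xs_k$ for $1\le k\le N$. Count each
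inference step as one unit of time. Both schedules satisfy (Z1) and (Z2). They
satisfy (Z3) because $\theta^y$ occurs only in $g^0$, while $\theta^h$ and
$\theta^x$ change only at the end. The $k$-th summands are read at time $N+1-k$,
so Eq.~\eqref{eq:rnn} is Eq.~\eqref{eq:zil}, and Theorem~\ref{thm:main} applies.
\end{proof}

Stacking fully connected or convolutional layers on the RNN only adds maps $g^l$,
so these networks are covered as well.

\section{Comparison with Earlier Proofs}

Table~\ref{tb:compare} lists the parts of the proof in~\cite{salvatori21}, which
extends the proof in~\cite{song}. We use none of them.

\begin{table}[ht]
\caption{The parts of the proof in~\cite{salvatori21}, and what replaces them.}
\label{tb:compare}
\medskip\centering\small
\begin{tabular}{@{}ll@{}}
\toprule
In~\cite{salvatori21} & Here\\
\midrule
Layer $l$ is at rest before time $l$ (Lemma A.3) & Eq.~\eqref{eq:inference} at time $0$\\
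Recursion for the arriving errors (Lemma A.4) & Eq.~\eqref{eq:inference} at time $0$\\
Recursion for the error terms of BP & not needed\\
The two kinds of error agree (Claim 1) & not needed\\
The weight updates agree (Claim 2) & induction and chain rule\\
The kernel updates agree (Claim 3) & the same summation\\
Three cases for multiple kernels & not needed\\
Lemma A.5 and induction on the sequence length & the case $L=N+1$\\
\bottomrule
\end{tabular}
\end{table}

The most compact earlier proof of an exactness result that we know is
Rosenbaum's~\cite[Theorem~1]{rosenbaum}, which also allows arbitrary layer maps.
It concerns a different algorithm, in which predictions and Jacobians are frozen
at their forward values. Z-IL freezes neither, so transferring that proof requires
the first row of the table again. It also gives each layer its own parameters, so
RNNs need a further step.

One could instead shorten the proof in~\cite{salvatori21} by merging its lemmas
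into a single invariant that describes the state at every time $t$. That route
still has two halves: Z-IL follows the error recursion of BP, and this recursion,
summed over all uses of a parameter, yields the gradient. The second half is
standard, but is itself an induction with the chain rule. Our proof consists of
one such induction and nothing else, and the only motion that it computes is that
of a single step.

\section{Related Work}

Whittington and Bogacz~\cite{whittington} related IL to BP, and Millidge et
al.~\cite{millidge20} carried the relation to arbitrary computation graphs. The
algorithm Z-IL, and the insight that the first error to reach a layer is the
backpropagated one, are due to Song et al.~\cite{song}. Theorems~\ref{thm:cnn}
and~\ref{thm:rnn} are due to Salvatori et al.~\cite{salvatori21}, who went on to
treat levelled computational graphs~\cite{salvatori22}. General layer maps are
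also used by Rosenbaum~\cite{rosenbaum} and by Zahid et al.~\cite{zahid}, who
compare Z-IL with BP step by step. We therefore claim novelty for the proof of
Theorem~\ref{thm:main}, and not for its generality. More recent analyses of the
delay and decay of the error signal~\cite{goemaere,casnici} again follow its front
through the network.

Both ingredients of our proof have precedents. Treating a hidden activity, shifted
against the gradient, as a target for the earlier layers goes back to Le
Cun~\cite{lecun}. Hidden targets are the basis of target propagation~\cite{lee},
and have been used to study IL~\cite{alonso}. An induction that removes one
operation and applies the chain rule is familiar from Morgenstern's proof of the
Baur--Strassen theorem~\cite{morgenstern}. What we add is that the class of runs
of Z-IL is closed under deleting the output layer and the first time step, once
the clamping of the output is dropped from its definition.

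\section{Conclusion}

We have shown that the equivalence of Z-IL and BP follows from the first inference
step. This step leaves a shorter instance of the same learning problem, and the
chain rule says that the gradient of the shorter instance is exactly the part of
the update that is still missing. The argument does not depend on the form of the
layers or on how they share parameters, so convolution and recurrence need no
separate treatment.

\appendix

\section{Additional Details about Z-IL}

The proofs above do not depend on this appendix.

\subsection{Bias Values}

Bias values are further coordinates of $\theta$: take
$g^l(x,\theta)=\theta^{l+1}f(x)+\beta^{l+1}$. Theorem~\ref{thm:main} then shows
that the bias update $\alpha\varepsilon^l_l$ equals that of BP, which is $\alpha$
times the error term $\delta^l=-\nabla_{y^l}E$. Any run can be given biases that
are held at zero, without changing its activities or errors. Hence the identity
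$\varepsilon^l_l=\delta^l$, on which the earlier proofs rest, is a consequence of
the theorem.

\subsection{Non-Differentiable Activations}\label{app:relu}

For an activation such as ReLU, both algorithms use an agreed value of $f'$ at the
kinks. This defines $A^l$ and $B^l$ everywhere. Evaluate them on the forward pass,
and define $Dy^L=0$ and $Dy^l=B^l+A^l\,Dy^{l+1}$. The proof of
Theorem~\ref{thm:main} uses only these identities, so it still gives
$\Delta\theta=\alpha(Dy^0)^\top e$. Expanding the definition yields
\[
\alpha(Dy^0)^\top e=\alpha\textstyle\sum_{l=0}^{L-1}(B^l)^\top\delta^l,
\qquad\text{where }\ \delta^0=e,\quad\delta^{l+1}=(A^l)^\top\delta^l .
\]
This is the update that BP computes under the same convention.

\subsection{Timing of the Recurrent Updates}\label{app:timing}

We show that the sums in Eq.~\eqref{eq:rnn} cannot in general be read from one
state, whatever inference procedure produced it. Take one hidden unit, $f(x)=x$,
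$N=2$, and
\[
s_1=(1,0)^\top,\quad s_2=(0,1)^\top,\quad w^x=(0,0),\quad w^h=w^y=1,\quad\sOut=1 .
\]
Since $y^{\mathrm{out}}=w^y(w^hw^x_1+w^x_2)$, BP gives $\Delta w^x=\alpha(1,1)$
and $\Delta w^h=0$. Consider any state with $\theta^x=w^x$ and $\theta^h=w^h$, and
write $x^{[1]}=u$ and $x^{[2]}=v$. Its errors are $\varepsilon^{[1]}=u$ and
$\varepsilon^{[2]}=v-u$, so Eq.~\eqref{eq:rnn}, evaluated in this state, gives
\[
\Delta\theta^x=\alpha\,(u,\;v-u),\qquad\Delta\theta^h=\alpha\,(v-u)\,u .
\]
If $\Delta\theta^x=\Delta w^x$, then $u=v-u=1$, and so
$\Delta\theta^h=\alpha\ne\Delta w^h$.

Accordingly, the two identities $x^{[k]}=y^{[k]}$ and
$\varepsilon^{[k]}=\delta^{[k]}$, both used in~\cite{salvatori21} at $t=1$, must
refer to different moments of the iteration over $k$. Under the schedules of
Section~\ref{sec:rnn}, the first holds just before the error reaches position $k$,
and the second just after.

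\end{document}
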